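\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Nr}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\cvd}{\hfill $\Box$}

\title{\LARGE \bf Lower bounds on the horizon and the closed-loop cost for \\ model predictive control of large-scale systems with \\ separable terminal costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that certifying stability with a separable terminal cost can ruin the performance of model predictive control. We consider $M$ linear subsystems that a decentralized law stabilizes with a cost bound independent of $M$. The terminal cost is a sum over disjoint clusters of at most $s$ subsystems and satisfies the usual decrease condition near the origin. For acyclic networks, the horizon needed to come within a factor two of the optimal cost near the origin is $\Theta(M/s)$ in the worst case. For horizons below a fixed fraction of $M/s$, the worst-case loss is $2^{\Theta(M/s)}$. If cycles are allowed, some networks of bounded degree need a horizon of order $M$ even for $s=M/2$. The lower bounds allow nonconvex terminal costs and centralized terminal laws.
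\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is usually proved stable by means of a terminal cost that decreases under a terminal control law \cite{Mayne}. For large-scale systems this cost is often required to be a sum of local terms, so that the optimization problem can be decomposed. The hierarchical scheme of Doan, Keviczky, and De Schutter \cite{Doan} is of this type. It combines a decentralized stabilizing gain with a block-diagonal terminal weight, and bases its stability argument on bounded suboptimality. Its communication range grows with the horizon $N$, so its savings arise when the number $M$ of subsystems far exceeds $N$. Faster solvers for this setting were given in \cite{Necoara}. We ask whether the stability guarantee can be strengthened to a performance guarantee in the regime $M\gg N$, by any choice of terminal cost and solver.

Separable terminal costs with neighbor-dependent terminal laws are synthesized in \cite{Conte}, and sufficient conditions for block-diagonal Lyapunov matrices to exist are given in \cite{Siljak,Sootla}. Other schemes omit the terminal cost \cite{Giselsson}, use finite-step Lyapunov functions \cite{Noroozi}, or merge subsystems into clusters \cite{vanDijk}. For a given terminal cost, upper bounds on the closed-loop cost are available in \cite{GruneRantzer,KZG}. Lower bounds on the complexity of Lyapunov functions are known for switched systems \cite{Ahmadi}. We know of no earlier lower bound on MPC performance that grows with the network and applies to every separable terminal cost.

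In this paper we construct networks for which block-diagonal terminal weights exist, and all of them are harmful. We allow any terminal cost that satisfies the decrease condition near the origin and is a sum over disjoint clusters of at most $s$ subsystems. The \emph{loss} is the ratio of the closed-loop cost to the optimal cost, for the worst small initial state. With an absolute constant $c>0$, and for networks that are stable uniformly in $M$ and $s$, we prove the following.
\begin{itemize}
\item There are acyclic networks of bounded degree whose loss is at least $16^N/6$ for all $N\le cM/s$. With cycles, the same holds for all $N\le cM$ and $s\le M/2$. These networks admit diagonal terminal weights that satisfy the weak coupling condition of \cite{Doan}.
\item There are acyclic networks of degree $O(s)$ whose loss is at least $2^{cM/s}$ for all $N\le cM/s$.
\item For acyclic networks, the order $M/s$ of the horizon and of the exponent cannot be increased.
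\end{itemize}
A known terminal cost with overlapping local terms needs only a horizon independent of $M$ on the same networks (Remark~\ref{rem_overlap}). The loss is therefore caused by separability.

Section~\ref{sec_problem} defines the terminal costs and the performance measure. Section~\ref{sec_networks} constructs the networks and shows that their separable terminal costs are exponentially large. Section~\ref{sec_properties} derives the bounds on closed-loop performance. Section~\ref{sec_realization} relates the constructions to the assumptions of \cite{Doan}, and Section~\ref{sec_conclusion} discusses limitations and open questions.

\section{Problem description}\label{sec_problem}

\subsection{MPC problem}

A \emph{network} consists of $M$ subsystems
\begin{align}
x^i_{k+1}=\sum_{j\in\Nr^i}\big(A^{ij}x^j_k+B^{ij}u^j_k\big),\quad i=1,\dots,M,
\end{align}
with aggregate model $x_{k+1}=Ax_k+Bu_k$. A subsystem may have no input. Its \emph{degree} is the size of its neighborhood $\Nr^i$. Unmarked norms are Euclidean, $e_j$ is the $j$th coordinate vector, and $S$ is the shift matrix with ones on the first subdiagonal.

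At the state $x_0=x$, the cost of a plan $\ub=(u_0,\dots,u_{N-1})$ with $N\ge1$ is
\begin{align}
f(\ub,x)=\sum_{k=0}^{N-1}\big(\|x_k\|^2+\|u_k\|^2\big)+V(x_N).
\end{align}
The state, input, and terminal constraint sets are arbitrary sets with the origin in their interiors. We write $f^*(x)$ for the infimum of $f$ over feasible plans. We write $J^*(x)$ for the optimal unconstrained infinite-horizon cost, which near the origin is also the constrained one.

\begin{assumption}\label{asm_K}
There are a block-diagonal gain $K$ and a number $\gamma\ge1$, called the \emph{cost bound}, such that $\bar A=A+BK$ satisfies
\begin{align}\label{eq_gamma}
\sum_{k\ge0}\big(\|\bar A^kx\|^2+\|K\bar A^kx\|^2\big)\le\gamma\|x\|^2,\quad\forall x.
\end{align}
\end{assumption}

We call the network \emph{acyclic} if $\bar A$ is block lower triangular for some ordering of the subsystems. All our examples have $K=0$ and an absolute cost bound.

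\subsection{Separable terminal costs}

We say that a statement holds \emph{locally} if it holds for all $x$ in some neighborhood of the origin.

\begin{definition}\label{def_V}
A function $V$ with values in $[0,\infty]$ is \emph{admissible} if $V(0)=0$, $V$ is continuous at $0$, and locally there is for each $x$ an input $u$ with
\begin{align}\label{eq_decrease}
V(Ax+Bu)+\|x\|^2+\|u\|^2\le V(x).
\end{align}
It is \emph{$s$-separable} if the subsystems can be partitioned into clusters $C$ of at most $s$ members such that
\begin{align}\label{eq_separable}
V(x)=\sum_C V(x_C),
\end{align}
where $x_C$ is obtained from $x$ by setting all states outside $C$ to zero.
\end{definition}

\begin{remark}
Clusters need not be connected, $V$ need not be convex, and $u$ in \eqref{eq_decrease} may depend on the whole state. A block-diagonal weight $P\succ0$ with
\begin{align}\label{eq_lmi}
P-\bar A^TP\bar A\succ I+K^TK
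\end{align}
gives the admissible $1$-separable cost $V(x)=x^TPx$. Section~\ref{sec_real_decrease} shows that \eqref{eq_lmi} is what \cite{Doan} requires on our networks.
\end{remark}

\subsection{The performance measure}

We call a plan \emph{acceptable} at $x$ if
\begin{align}\label{eq_acceptable}
f(\ub,x)\le f^*(x)+\|x\|^2 .
\end{align}
We do not require it to be feasible, so $f^*$ may also be the value of a tightened problem.

\begin{definition}
The pair $(V,N)$ has \emph{loss at least} $\Lambda$ if there is $x^\circ\neq0$ such that, for all sufficiently small $\eps>0$, every acceptable plan at $x=\eps x^\circ$ satisfies $\|u_0\|^2\ge\Lambda J^*(x)$. It has \emph{loss at most} $\Lambda$ if the closed-loop cost $\sum_{t\ge0}(\|x(t)\|^2+\|u(t)\|^2)$ of exact MPC is locally at most $\Lambda J^*(x(0))$.
\end{definition}

A lower bound thus concerns the first applied input alone. It bounds the closed-loop cost whatever the controller does afterwards.

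\section{The proposed networks}\label{sec_networks}

Our networks are stable because large signals from different subsystems cancel. A separable cost cannot use a cancellation between different clusters, so it must grow exponentially in the upstream direction. The growth extends to directions that decay by themselves and are expensive to control. MPC then spends a large input on removing a harmless terminal error.

\subsection{Rules for bounding the terminal cost}

\begin{lemma}\label{lem_rules}
Let $V$ be admissible and satisfy \eqref{eq_separable}. Then $V(x)\ge\|x\|^2$ locally. Moreover, if $V(x)\ge h\|Lx\|^2$ locally for a matrix $L$ and some $h>0$, then the following hold locally:
\begin{enumerate}
\item (Transport) $V(x)\ge\frac49h\|L(A-\frac12I)x\|^2$, provided that $LB=0$.
\item (Splitting) $V(x)\ge h\sum_C\|Lx_C\|^2$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} The first claim follows from \eqref{eq_decrease}. For transport, take $u$ as in \eqref{eq_decrease} and put $x^+=Ax+Bu$. Since $\|u\|^2\le V(x)$, we have $x^+\to0$ as $x\to0$. Hence the assumed bound applies to both $x$ and $x^+$ for small $x$. As $L(A-\frac12I)x=Lx^+-\frac12Lx$, we get
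\begin{align*}
\sqrt h\,\|L(A-\tfrac12I)x\|\le\sqrt{V(x^+)}+\tfrac12\sqrt{V(x)}\le\tfrac32\sqrt{V(x)}.
\end{align*}
For splitting, apply the assumed bound to each term of \eqref{eq_separable}.\cvd

Splitting is a quantitative relative of the classical fact that diagonal stability passes to principal submatrices \cite{Barker}.

\subsection{Sparse networks}\label{sec_sparse}

We use expander graphs in the following form \cite{Bollobas}. There is $\eta\in(0,1]$ such that, for every $W\ge5$, some connected $4$-regular graph $\mathcal G_W$ on $W$ vertices has at least $\eta|C|$ edges leaving each vertex set $C$ with $|C|\le W/2$. Random regular graphs give this for large $W$, and connectivity suffices for the finitely many others. Put $\delta=\eta/4$. Every partition into parts of size at most $W/2$ then cuts at least a fraction $\delta$ of the $2W$ edges.

Fix $a=600^{2/\delta}$. A \emph{chain} of length $n$ has one scalar input $u$ and scalar states $y^j,z^j$ for $j=1,\dots,n$, with dynamics
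\begin{align}
y^j_{k+1}&=\tfrac12y^j_k+w^{j-1}_k,& z^j_{k+1}&=\tfrac12z^j_k+w^{j-1}_k,\label{eq_chain}\\
w^0&=\tfrac1{10}u,& w^j&=\tfrac1{10}y^j+a(y^j-z^j).\nonumber
\end{align}
We call the pair $(y^j,z^j)$ \emph{link} $j$. With $d=y-z$ and $\Gamma=\frac12I+\frac1{10}S$, the dynamics read
\begin{align}\label{eq_chain2}
d_{k+1}=\tfrac12d_k,\qquad y_{k+1}=\Gamma y_k+aSd_k+\tfrac1{10}e_1u_k .
\end{align}
We have $\|\Gamma\|\le\frac35$ and $\|\Gamma^{-1}\|\le\frac52$. In particular, \eqref{eq_gamma} holds with $K=0$ and a constant $\gamma$ independent of $n$.

We distribute chains over subsystems in two ways.

\emph{The acyclic sparse network.} Let $W=5s$ and $n=\lfloor M/W\rfloor$. The subsystems are the pairs $(j,v)$, with $1\le j\le n$ and $v$ a vertex of $\mathcal G_W$. Each edge $\{v,v'\}$ carries its own chain of length $n$. Its state $y^j$ belongs to $(j,v)$, its state $z^j$ to $(j,v')$, and its input to $(1,v)$. The remaining $M-nW$ subsystems are isolated scalar systems $x_{k+1}=\frac12x_k$.

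\emph{The cyclic sparse network.} The subsystems are the vertices of $\mathcal G_M$. Let $v_0,\dots,v_n=v_0$ be an Euler tour, so that $n=2M$. There is one chain of length $n$. Its state $y^j$ belongs to $v_{j-1}$, its state $z^j$ to $v_j$, and its input to $v_0$.

In both networks each subsystem has at most four states and degree at most nine. We say that a link is \emph{cut} if its two states lie in different clusters.

\begin{lemma}\label{lem_chain}
Let $V$ be admissible. Suppose that it is $s$-separable on the acyclic sparse network, or $(M/2)$-separable on the cyclic one. If $1\le N\le\delta n/4$, then for some chain we have locally
\begin{align}\label{eq_heavy_chain}
\sqrt{V(x)}\ge40\cdot15^N\,|w^N| .
\end{align}
\end{lemma}

\textbf{Proof:} In the cyclic network the links are the edges of $\mathcal G_M$, so at least $\delta n$ of them are cut. In the acyclic network, for each $j$, link $j$ is cut in at least a fraction $\delta$ of the chains. By averaging, some chain again has at least $\delta n$ cut links. Fix such a chain.

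Suppose that $\sqrt V\ge g|w^j|$ locally, where $j\ge2$. By \eqref{eq_chain},
\begin{align*}
w^j_{k+1}=\tfrac12w^j_k+\tfrac1{10}w^{j-1}_k ,
\end{align*}
and no input enters this equation. Transport gives $\sqrt V\ge\frac1{15}g|w^{j-1}|$.

If link $j$ is cut, we first apply splitting to $w^j=(a+\frac1{10})y^j-az^j$, which gives $\sqrt V\ge ag|z^j|$. Transport applied to $z^j$ then yields
\begin{align*}
\sqrt V\ge\tfrac23ag|w^{j-1}|=\tfrac{10a}{15}g|w^{j-1}| .
\end{align*}

We start from $\sqrt V\ge\|x\|\ge|w^n|/(10a)$ and apply these steps for $j=n,\dots,N+1$. If $\kappa$ of these links are cut, we obtain
\begin{align*}
\sqrt V\ge15^{N-n}(10a)^{\kappa-1}|w^N| .
\end{align*}
Finally, $\kappa-1\ge\delta n-2N\ge\delta n/2$, so that $(10a)^{\kappa-1}\ge600^n\ge40\cdot15^n$.\cvd

\subsection{Layered networks}\label{sec_layered}

In the sparse networks a partition can leave some links uncut. The next lemma lets us build links that every partition into small clusters must cut.

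\begin{lemma}\label{lem_kashin}
There is an absolute constant $\theta\in(0,1)$ with the following property. For each $s\ge1$ there are an odd number $W=2m+1\le2s/\theta$ and an orthogonal matrix $[\,F^T\ E\ b\,]$, with $F^T,E\in\rr^{W\times m}$ and $b\in\rr^W$, such that
\begin{align}\label{eq_sparse}
\|Fv\|^2\ge\theta\|v\|^2
\end{align}
for every $v$ with at most $s$ nonzero entries.
\end{lemma}

This is a standard consequence of Kashin's theorem \cite{Kashin}. We derive it in Appendix~\ref{app_kashin}.

The \emph{layered network} has $2n$ layers of $W$ scalar subsystems, where $n=\lfloor M/(2W)\rfloor$, and is padded with isolated subsystems as before. Each of the first $n$ layers has one scalar input, assigned to any one of its subsystems. With $\alpha=6/\sqrt\theta$, the state $\xi^j\in\rr^W$ of layer $j$ obeys
\begin{align}\label{eq_layered}
\xi^j_{k+1}=\tfrac12\xi^j_k+\alpha EF\xi^{j-1}_k+b\,(u^j_k-2u^{j-1}_k).
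\end{align}
Here $\xi^0=0$, $u^0=0$, and the last term is absent for $j>n$.

The network is acyclic and has degree $O(s)$. Since $FE=0$, we have $(A-\frac12I)^2=0$, and so $\|A^k\|\le2^{-k}(1+2\alpha k)$. The cost bound is again an absolute constant.

\begin{lemma}\label{lem_layered}
Every admissible $s$-separable $V$ on the layered network satisfies locally
\begin{align}\label{eq_heavy_layered}
V(x)\ge\tfrac12\,16^n\sum_{j=1}^n\|\xi^j\|^2 .
\end{align}
\end{lemma}

\textbf{Proof:} Suppose that $V\ge h\|\xi^j\|^2$ locally, where $j\ge2$. Then also $V\ge h\|E^T\xi^j\|^2$. Since $E^Tb=0$ and $E^TE=I$, transport gives $V\ge\frac49\alpha^2h\|F\xi^{j-1}\|^2$. Splitting and \eqref{eq_sparse} turn this into
\begin{align*}
V\ge\tfrac49\alpha^2\theta h\|\xi^{j-1}\|^2=16h\|\xi^{j-1}\|^2 .
\end{align*}
Starting from $V\ge\|\xi^{2n}\|^2$, we get $\|\xi^j\|^2\le16^{j-2n}V$ for every $j$. Summing over $j\le n$ proves the claim.\cvd

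\section{Properties of the closed loop}\label{sec_properties}

Throughout this section, $c=\min\{\delta/40,\theta/64\}$, and $\gamma_0$ is an absolute cost bound valid for all networks of Section~\ref{sec_networks}.

Both lower bounds compare an acceptable plan at $x=\eps x^\circ$ with a plan of size $O(\eps)$ that ends at $x_N=0$. For small $\eps$, the latter plan is feasible and has no terminal cost. Every acceptable plan then has cost $O(\eps^2)$, so its inputs and its terminal state are $O(\eps)$. The local bounds of Section~\ref{sec_networks} therefore apply to that terminal state.

\subsection{Lower bound on the horizon}

\begin{theorem}\label{thm_sparse}
Let $V$ be admissible. Then $(V,N)$ has loss at least $16^N/6$ in each of the following cases:
\begin{enumerate}
\item on the acyclic sparse network, if $V$ is $s$-separable and $1\le N\le cM/s$;
\item on the cyclic sparse network, if $V$ is $(M/2)$-separable and $1\le N\le cM$.
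\end{enumerate}
\end{theorem}

\textbf{Proof:} In the first case $n\ge M/(10s)$, and in the second $n=2M$. In both cases $N\le\delta n/4$. Take the chain given by Lemma~\ref{lem_chain}, start it at
\begin{align*}
y_0=z_0=\eps\,\Gamma^{-N}e_N ,
\end{align*}
and start all other states at zero. Below, $u_k$ denotes the input of this chain. By \eqref{eq_chain2}, every plan keeps $y_k=z_k$ and gives
\begin{align}\label{eq_yN}
y_N=\eps e_N+\tfrac1{10}\sum_{k=0}^{N-1}\Gamma^{N-1-k}e_1u_k .
\end{align}

Since $(\Gamma-\frac12I)^{N-1}e_1=10^{1-N}e_N$, the plan
\begin{align*}
\tilde u_k=-\eps\,10^N\binom{N-1}{k}\Big(-\frac12\Big)^k ,
\end{align*}
with all other inputs zero, ends at the origin. Put $\rho=15^N\eps$. Then $\|\tilde\ub\|\le\sum_k|\tilde u_k|=\frac23\rho$ and $\|y_0\|\le(\frac52)^N\eps\le\frac16\rho$. As $\|\Gamma\|\le\frac35$, the states along this plan satisfy
\begin{align*}
\Big(\sum_k\|y_k\|^2\Big)^{1/2}\le\tfrac54\|y_0\|+\tfrac14\|\tilde\ub\|\le\tfrac38\rho .
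\end{align*}
Hence every acceptable plan has
\begin{align*}
V(x_N)\le f(\tilde\ub,x)+\|x\|^2\le\big(\tfrac49+\tfrac9{32}+\tfrac1{18}\big)\rho^2<\rho^2 .
\end{align*}

At its terminal state $w^N=\frac1{10}y^N$, so \eqref{eq_heavy_chain} yields $|y^N_N|\le\eps/4$. Only the first input reaches link $N$ within the horizon, and \eqref{eq_yN} gives $y^N_N=\eps+10^{-N}u_0$. Therefore $|u_0|\ge\frac34 10^N\eps$.

The zero input shows that $J^*(x)\le\frac{25}{16}\|x\|^2\le\frac{25}8(\frac{25}4)^N\eps^2$. It follows that $u_0^2\ge\frac9{50}16^NJ^*(x)\ge\frac16 16^NJ^*(x)$.\cvd

\subsection{Exponential loss at every short horizon}

The bound of Theorem~\ref{thm_sparse} grows with $N$. On the layered network the loss is exponential in $M/s$ already for $N=1$.

\begin{theorem}\label{thm_layered}
On the layered network, let $V$ be admissible and $s$-separable, and let $1\le N\le cM/s$. Then $(V,N)$ has loss at least $2^{cM/s}$.
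\end{theorem}

\textbf{Proof:} The assumptions give $n\ge\theta M/(8s)\ge8cM/s\ge8N$. Let $G=I-2S\in\rr^{n\times n}$, and let $\sigma$ be its smallest singular value. Such Toeplitz matrices are well known to be exponentially ill-conditioned \cite{Reichel}. Here $G^{-1}=\sum_{j<n}(2S)^j$ shows that
\begin{align}\label{eq_sigma}
2^{n-1}\le1/\sigma\le2^n .
\end{align}
Choose unit vectors $l,r$ with $Gr=\sigma l$ and $G^Tl=\sigma r$, and define
\begin{align*}
X=\sum_{j\le n}l_j\,b^T\xi^j,\qquad v_k=r^Tu_k .
\end{align*}
Since $b^TE=0$, every plan satisfies $X_{k+1}=\frac12X_k+\sigma v_k$. By \eqref{eq_heavy_layered}, we have $V\ge hX^2$ locally, with $h=16^n/2$.

Start at $\xi^j_0=\eps l_jb$ for $j\le n$, with all other states zero. Then $\|x\|=X_0=\eps$. Since $Fb=0$, we have $Ax=\frac12x$, and so $J^*(x)\le\frac43\eps^2$.

Let $\tau=(2^{1-N},\dots,\frac12,1)^T\in\rr^N$, so that $1\le\|\tau\|^2\le\frac43$, and put
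\begin{align*}
\tilde v=-\lambda\tau,\qquad\lambda=\frac{2^{-N}\eps}{\sigma\|\tau\|^2}.
\end{align*}
For every plan we then have
\begin{align}\label{eq_XN}
X_N=2^{-N}\eps+\sigma\tau^Tv=\sigma\tau^T(v-\tilde v).
\end{align}
Under the plan $\tilde u_k=\tilde v_kr$, the state remains of the form $\xi^j_k=X_kl_jb$ for $j\le n$, and zero elsewhere. By \eqref{eq_XN} it ends at the origin. As $\sigma\|\tilde v\|\le\eps/2$, its states satisfy
\begin{align*}
\sum_k\|x_k\|^2\le\Big(\sqrt{4/3}\,\eps+2\sigma\|\tilde v\|\Big)^2\le5\eps^2 .
\end{align*}
Every acceptable plan therefore obeys
\begin{align}\label{eq_compare}
\|v\|^2+hX_N^2\le\|\tilde v\|^2+6\eps^2 .
\end{align}

By \eqref{eq_XN}, we have $\|v\|^2-\|\tilde v\|^2=\|v-\tilde v\|^2-2\lambda X_N/\sigma$. Substituting this in \eqref{eq_compare} and maximizing over $X_N$ gives
\begin{align*}
\|v-\tilde v\|^2\le6\eps^2+\frac{\lambda^2}{\sigma^2h}\le6\eps^2+\frac{\eps^2}{4\sigma^4h}\le7\eps^2 ,
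\end{align*}
where the last step uses \eqref{eq_sigma}. Also by \eqref{eq_sigma}, $|\tilde v_0|=2^{1-N}\lambda\ge\frac34 2^{n-2N}\eps$. Since $n-2N\ge4$, we conclude that
\begin{align}\label{eq_first_input}
\|u_0\|\ge|v_0|\ge\big(\tfrac34 2^{n-2N}-3\big)\eps\ge2^{n-2N-1}\|x\| .
\end{align}
The loss is thus at least $4^{n-2N-2}\ge2^n\ge2^{cM/s}$.\cvd

\begin{remark}
For $s=1$, which is the case considered in \cite{Doan}, the construction is explicit. Take $W=3$, $\theta=\frac13$, and
\begin{align*}
F=\tfrac{(1,1,1)}{\sqrt3},\qquad E=\tfrac{(1,1,-2)^T}{\sqrt6},\qquad b=\tfrac{(1,-1,0)^T}{\sqrt2}.
\end{align*}
Then $M=6n$, and \eqref{eq_first_input} holds whenever $n-2N\ge4$. For $M=300$ and $N=10$, the first input is at least $2^{29}$ times the initial state in norm. Without any input, that state would halve at every step.
\end{remark}

\subsection{Matching upper bound}

The next result combines the classical scaling of triangular systems \cite{Siljak} with a standard performance estimate \cite{GruneRantzer}. Its constants do not depend on the dimensions of the clusters.

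\begin{theorem}\label{thm_upper}
Consider an acyclic network with cost bound $\gamma$, let $1\le s\le M$, and put $q=\lceil M/s\rceil$. There is an $s$-separable cost $V(x)=x^TPx$ satisfying \eqref{eq_lmi} such that, for every $N$, the pair $(V,N)$ has loss at most
\begin{align*}
1+(5\gamma^2)^{2q}\exp(-N/\gamma).
\end{align*}
\end{theorem}

\textbf{Proof:} Group consecutive subsystems of the triangular ordering into $q$ clusters of size at most $s$. Let $\bar A_j$ be the $j$th diagonal block of $\bar A$ for this grouping. By triangularity, $\bar A_j^k$ is a diagonal block of $\bar A^k$. Hence $Y_j=\sum_{k\ge0}(\bar A_j^k)^T\bar A_j^k$ satisfies $I\preceq Y_j\preceq\gamma I$ and
\begin{align*}
\bar A_j^TY_j\bar A_j=Y_j-I\preceq(1-1/\gamma)Y_j .
\end{align*}

Put $\beta=5\gamma^2$ and $T=\mathrm{diag}(\beta^{q-j}Y_j^{1/2})$. The block-diagonal part of $T\bar AT^{-1}$ has norm at most $1-1/(2\gamma)$. Since $\|\bar A\|\le\sqrt\gamma$, its $i$th block subdiagonal has norm at most $\gamma\beta^{-i}$. Thus
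\begin{align*}
\|T\bar AT^{-1}\|\le1-\frac1{2\gamma}+\frac\gamma{\beta-1}\le1-\frac1{4\gamma}.
\end{align*}
For $P=\beta T^TT$ we obtain $\|P\|\le\beta^{2q}$ and
\begin{align*}
P-\bar A^TP\bar A\succeq\frac{P}{4\gamma}\succeq\tfrac54\gamma I\succ I+K^TK .
\end{align*}

Ignore the constraints for the moment. We have $\|x\|^2\le J^*(x)\le\gamma\|x\|^2$, so $J^*$ contracts by the factor $1-1/\gamma$ at each step of the optimal infinite-horizon trajectory. Using the first $N$ inputs of that trajectory as a plan gives
\begin{align}\label{eq_performance}
f^*(x)\le\big(1+\|P\|\exp(-N/\gamma)\big)J^*(x).
\end{align}
By \eqref{eq_lmi}, shifting an optimal plan and appending $Kx_N$ shows that $f^*$ decreases in closed loop by at least the stage cost. The closed-loop cost, and hence each $\|x(t)\|^2$, is therefore at most $f^*(x(0))$. Optimal plans are linear in the state, so no constraint ever becomes active if $x(0)$ is small.\cvd

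Theorems~\ref{thm_sparse}, \ref{thm_layered}, and~\ref{thm_upper} together give the following.

\begin{corollary}
Fix $\gamma\ge\gamma_0$ and let $1\le s\le M$. In the worst case over acyclic networks with $M$ subsystems and cost bound $\gamma$, and with the best admissible $s$-separable terminal cost:
\begin{enumerate}
\item the shortest horizon with loss at most $2$ is $\Theta(M/s)$;
\item the loss at each horizon $N\le cM/s$ is $2^{\Theta(M/s)}$.
\end{enumerate}
The implied constants depend only on $\gamma$.
\end{corollary}

The cyclic sparse network is triangular in its $4M$ scalar states. Applying Theorem~\ref{thm_upper} to these states shows that a diagonal weight and a horizon $O(M)$ give loss at most $2$. The horizon bound for that network is therefore also of the right order.

\begin{remark}\label{rem_overlap}
Overlapping terms remove the dependence on $M$. Under Assumption~\ref{asm_K}, let $\ell(x)=\|x\|^2+\|Kx\|^2$ and $p=\lceil\gamma\ln(2\gamma)\rceil$. Following \cite{Magni,Kohler}, take the finite-tail cost
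\begin{align*}
V(x)=2\sum_{k<p}\ell(\bar A^kx).
\end{align*}
The left side of \eqref{eq_gamma} contracts by $1-1/\gamma$ under $\bar A$, so $\ell(\bar A^px)\le\frac12\|x\|^2$. Hence $V(x)-V(\bar Ax)\ge\ell(x)$, and $V$ is admissible. It is a sum of one term per subsystem, each involving only states within $p$ hops. Since $V(x)\le2\gamma\|x\|^2$, the estimate \eqref{eq_performance} gives loss at most $2$ for all $N\ge p$.
\end{remark}

\section{Realization of the assumptions}\label{sec_realization}

We now relate the networks of Section~\ref{sec_networks} to the scheme of \cite{Doan}.

\subsection{The cost decrease condition}\label{sec_real_decrease}

The scheme builds its next Slater vector by shifting the current plan and appending $Kx_N$. It assumes that this lowers $f$ by more than the current stage cost. Written out, the assumption is
\begin{align}\label{eq_traj}
x_N^T\big(P-\bar A^TP\bar A-I-K^TK\big)x_N>0 .
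\end{align}
No weight satisfies this at $x_N=0$, and \eqref{eq_lmi} implies it at every other terminal state.

On our networks nothing is gained by requiring \eqref{eq_traj} only along predicted trajectories. Near the origin, an optimal plan satisfies $u_k=-B^T\psi_{k+1}$, with costates $\psi_N=Px_N$ and $\psi_k=x_k+A^T\psi_{k+1}$. All our matrices $A$ are invertible, so $x_N=0$ implies $x_0=0$ by backward induction. The linear map from $x_0$ to the optimal $x_N$ is therefore onto. If \eqref{eq_traj} holds for the optimal plans of all small nonzero initial states, then \eqref{eq_lmi} follows.

\subsection{Terminal set, Slater vector, and suboptimality}

All our networks are triangular in their scalar states. Theorem~\ref{thm_upper} thus supplies a diagonal $P$ satisfying \eqref{eq_lmi} with $K=0$.

Take state and input polytopes and a box of local input constraints, each with the origin in its interior. For small $\nu>0$, the set $\{x:\|A^kx\|_\infty\le\nu,\ \forall k\ge0\}$ lies in the state constraint set. It is a polytope because $A$ is Schur, and $A$ maps its interior into its interior. With this terminal set, the zero plan is a Slater vector near the origin.

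The cost guarantee in \cite{Doan} is the optimal value of a tightened problem plus a budget $\Delta_t$. It implies \eqref{eq_acceptable} at the initial step if $\Delta_0\le\|x\|^2$ and the tightening is fixed so that the origin remains interior.

\subsection{Weak coupling}

The Jacobi iteration in \cite{Doan} is analyzed under the condition $\lambda_{\min}(H_{ii})>\sum_{j\ne i}\|H_{ij}\|$ on the blocks of the Hessian $H$ of $f$. In the sparse networks, different inputs drive disjoint sets of states. For every diagonal $P$ we therefore have $H_{ij}=0$ for $i\neq j$, and the condition holds at every horizon. In the cyclic network this is trivial, since there is only one input.

We do not claim this condition for the layered network. Its only role in \cite{Doan} is to give linear convergence of the Jacobi iteration. In Appendix~\ref{app_jacobi} we prove such convergence directly for an admissible diagonal weight, with modulus $20/21$ for all $M$ and $N$.

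\section{Conclusions}\label{sec_conclusion}

We have shown that MPC with a separable terminal cost satisfying the decrease condition has no performance guarantee that is uniform in the size of the network at a fixed horizon and cluster size. For uniformly stable acyclic networks, near-optimal performance requires in the worst case that the product of horizon and cluster size be of order $M$, and this order suffices. With cycles, clusters of half the network can still require a horizon of order $M$. A more accurate solver cannot help, since the bounds hold for exact solutions.

The results are local and worst-case. Our examples contain weakly controllable stable modes, and we have not optimized the constants, which are very large for the sparse networks. Theorem~\ref{thm_layered} uses degree $O(s)$, and we do not know whether it holds with a degree independent of $s$. The worst-case horizon over all cyclic networks that admit a separable terminal cost also remains open.

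\section{Appendix}

\subsection{Proof of the bound for sparse vectors (Lemma~\ref{lem_kashin})}\label{app_kashin}

Kashin's theorem \cite{Kashin} gives an absolute constant $c_0\in(0,1]$ such that every $\rr^W$ has a subspace of dimension $\lfloor2W/3\rfloor$ on which $\|z\|_1\ge c_0\sqrt W\|z\|$.

Put $\theta=c_0^2/4$, and let $W=2m+1$ be the least odd integer with $W\ge s/\theta$. Then $W\le2s/\theta$ and $m+1\le\lfloor2W/3\rfloor$. Let $Z$ be a subspace of dimension $m+1$ on which the above inequality holds. Take an orthonormal basis of $Z$ as the columns of $[\,E\ b\,]$, and one of $Z^\perp$ as the rows of $F$.

For $z\in Z$ and a set $C$ of at most $s\le\theta W$ coordinates,
\begin{align*}
\|z-z_C\|\ge\frac{\|z\|_1-\sqrt s\,\|z\|}{\sqrt W}\ge\frac{c_0}2\|z\| .
\end{align*}
Hence $\|z_C\|^2\le(1-\theta)\|z\|^2$. Now let $v$ be supported on $C$, and let $z$ be its orthogonal projection onto $Z$. Then $\|z\|^2=v^Tz_C\le\sqrt{1-\theta}\,\|v\|\|z\|$, and so $\|Fv\|^2=\|v\|^2-\|z\|^2\ge\theta\|v\|^2$.\cvd

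\subsection{Convergence of the Jacobi iteration on the layered network}\label{app_jacobi}

Give layer $j$ the weight $\pi_jI$, with $\pi_j=3(4\alpha)^{2(2n-j)}$, and give each isolated subsystem the weight $3$. Then $\|P^{1/2}AP^{-1/2}\|\le\frac34$, so $P-A^TPA\succeq\frac7{16}P\succ I$. Thus \eqref{eq_lmi} holds with $K=0$.

Let $\ub^j\in\rr^N$ be the input sequence of layer $j$, with $\ub^0=0$. Dualized linear constraints do not change the quadratic part of the cost, which is
\begin{align*}
\ub^TH\ub=\sum_{j=1}^n\Big(\|\ub^j\|^2+\|\ub^j-2\ub^{j-1}\|^2_{\Phi+\pi_j\tau\tau^T}\Big).
\end{align*}
Here $\|v\|^2_\Phi=v^T\Phi v$ is the sum of the squared states, before time $N$, of the scalar system $p_{k+1}=\frac12p_k+v_k$ with $p_0=0$. In particular, $0\preceq\Phi\preceq4I$.

Let $D$ be the block-diagonal part of $H$. Its $j$th block is at least $I+m_j\Phi+\pi_j\tau\tau^T$, where $m_j=5$ for $j<n$ and $m_n=1$. For $v=\ub^j$ and $v'=\ub^{j-1}$ we use
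\begin{align*}
4|v^T\Phi v'|&\le\|v\|_\Phi^2+4\|v'\|_\Phi^2,\\
4|\tau^Tv|\,|\tau^Tv'|&\le\tfrac12(\tau^Tv)^2+8(\tau^Tv')^2 .
\end{align*}
Since $m_j\Phi\preceq20I$ and $\frac12\pi_j+8\pi_{j+1}\le\frac{20}{21}\pi_j$, summation gives
\begin{align*}
&|\ub^T(H-D)\ub|\\
&\quad\le\sum_j\Big(m_j\|\ub^j\|_\Phi^2+\big(\tfrac12\pi_j+8\pi_{j+1}\big)(\tau^T\ub^j)^2\Big)\\
&\quad\le\tfrac{20}{21}\,\ub^TD\ub .
\end{align*}

A Jacobi step for $\ub^TH\ub+g^T\ub$ projects $-D^{-1}\big((H-D)\ub+g/2\big)$ onto the box of local input constraints, in the norm $\|\cdot\|_D$. This projection is nonexpansive. The step is therefore a contraction with modulus $20/21$ in that norm.\cvd

\end{document}
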